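# The Critical Precision of Stagewise Orthogonal Matching Pursuit on Noisy Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise Orthogonal Matching Pursuit (StOMP) builds a sparse solution of a linear system by alternating thresholding with least squares. We ask how accurately the data must be known to determine its output, and how this depends on the number $S$ of stages.

We consider Gaussian $n\times N$ systems with $N$ proportional to $n$, bounded coefficients of which sufficiently many vanish, and Gaussian noise of fixed level. Each stage admits the same number of columns, and the total is a fixed fraction of $n$ below one half. We run the algorithm twice, on data differing by a prescribed vector of small relative size $\varepsilon$.

There is a phase transition at $\varepsilon=1/(n\sqrt S)$. Below it, the two runs make identical selections. Above it, their outputs differ in $n\varepsilon^{2^{1-S}}$ columns. Both statements hold with high probability, up to factors $n^{o(1)}$, for every $S$ from one stage to ordinary Orthogonal Matching Pursuit (OMP). The critical precision of OMP is therefore $n^{-3/2}$. For any fixed $a\in(0,1]$, moving one measurement by $n^{-1-a}$ changes none of its selections, while moving it by $n^{-1+a}$ changes $n^{1-o(1)}$ of them.

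**Keywords:** stagewise regression, orthogonal matching pursuit, noise sensitivity, phase transition, large-system limit, log-concavity, stopping sets.

## 1 Introduction

Donoho, Tsaig, Drori and Starck [8] introduced StOMP as a fast method for underdetermined systems with sparse solutions. A stage correlates the residual with the columns of the matrix, admits the columns whose correlations exceed a threshold, and refits by least squares. Their theory tracks aggregate quantities, such as false alarm rates and residual norms, in a large-system limit.

A user of the algorithm receives a particular list of columns, and aggregate quantities do not say how firmly the data determine that list. Two questions arise.

**Q1: Precision.** How large a disturbance of the data is needed to alter the list?

**Q2: Amplification.** When the list is altered, how much of it changes?

In [8, Section 8.1] the number of stages is chosen by weighing speed against range of effectiveness. We show that it also determines the answers to Q1 and Q2. For noisy Gaussian systems, with equally many columns admitted per stage, the critical relative precision is $1/(n\sqrt S)$, up to subpolynomial factors. Beyond it,

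*each further stage takes the square root of the fraction of columns in dispute.*

With ten stages, a unit change in one measurement already changes $n^{1023/1024+o(1)}$ selections.

The main difficulty is the case of many stages. Near the critical precision, the disturbance directly causes only a few changes in the order of selection. Least squares ignores order, so the runs can merge again, and we must prove that they eventually fail to do so. We associate to each run the convex polytope of columns it would have left unselected. A change of order forces the two polytopes to differ in Gaussian volume, and that volume is populated by new disputed columns.

Section 2 describes the setting and Section 3 states the results. Section 4 develops the geometry. Section 5 proves the upper bounds, and Sections 6 and 7 prove the lower bounds for few and for many stages. Section 8 treats fixed thresholds, Section 9 discusses related work, and Section 10 summarizes. Technical lemmas are proved in the appendices.

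## 2 Preliminaries

### 2.1 The Problem Suite

Let $\Phi$ be $n\times N$ with iid $N(0,1/n)$ entries and columns $\phi_j$. Let $x_0$ be a deterministic vector with $k$ nonzeros and $\|x_0\|_\infty\le1$. Columns outside its support are called *null*. We observe
$$y=\Phi x_0+\xi,\qquad \xi\sim N(0,\sigma^2I_n)\ \text{independent of }\Phi .$$
Here $\sigma>0$ is fixed, $n/N\to\delta\in(0,1)$ and $k/n\to\rho\ge0$. The disturbed data are
$$y'=y+\zeta,\qquad \varepsilon=|\zeta|/\sqrt n\le 1,$$
where $\zeta$ is any deterministic vector and $|\cdot|$ is the Euclidean norm.

### 2.2 The Procedure

Put $g_j=\sqrt n\,\phi_j$ and $I_0=\emptyset$. At time $s$, let $r_s$ be the residual of $y$ after projection on the columns in $I_s$. Its *direction* is $u_s=r_s/|r_s|$, and the *score* of a vector $g\in\mathbf R^n$ is $z_s(g)=\langle g,u_s\rangle$. For $0\le s<S$, set
$$I_{s+1}=I_s\cup\{j:|z_s(g_j)|\ge t_s\},$$
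where $t_s$ is the $b$-th largest absolute score. The output $\hat x$ is the least-squares fit on $I_S$. We assume
$$bS/n\to\mu,\qquad 0<2\mu<\min(1,\ 1/\delta-\rho).\tag{2.1}$$
Otherwise $b$ and $S$ may depend on $n$ in any way. Primes denote the *second run*, made on $y'$, and
$$d_s=|I_s\,\triangle\, I'_s| .$$

**Remarks.**

1. This is StOMP with thresholds tuned to admit $b$ columns per stage, a rule also studied in [11]. The case $b=1$ is OMP.
2. Selected columns have score zero at all later times.
3. By (2.1) there is $\alpha>0$ such that, for large $n$, the two runs together select at most $(1-\alpha)n$ columns and leave at least $\alpha n$ null columns untouched.

Throughout,
$$\ell=\log n,\qquad \Lambda=e^{\sqrt{\log n}},\qquad \beta=\sqrt{b/n}\asymp S^{-1/2}.$$
Thus $\Lambda=n^{o(1)}$ eventually exceeds every power of $\ell$. Positive constants $c,C$ depend only on $\delta,\rho,\mu,\sigma$, and $n$ is always large.

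## 3 Sensitivity Analysis by Phase Transition

### 3.1 Main Results

The assumptions of Section 2 are in force in all three theorems.

**Theorem 1 (Agreement).** *There is $C$ such that, if $\varepsilon\le\Lambda^{-C}/(n\sqrt S)$, then with probability tending to one $I_s=I'_s$ for all $s\le S$.*

**Theorem 2 (Amplification).** *There is $C$ such that, if $\Lambda^{C}/(n\sqrt S)\le\varepsilon\le\Lambda^{-C}$, then with probability tending to one*
$$\Lambda^{-C}\,n\,\varepsilon^{2^{1-S}}\ \le\ d_S\ \le\ \Lambda^{C}\,n\,\varepsilon^{2^{1-S}}.$$
*The same bounds hold for $|\hat x-\hat x'|^2$.*

With few stages, the loss is only logarithmic.

**Theorem 3 (Few Stages).** *If $\varepsilon\ge(S\ell)^{50}/n$, then with probability tending to one*
$$(S\ell)^{-50}\,n\,\varepsilon^{2^{1-S}}\ \le\ d_S\ \le\ C\ell^2\,n\,\varepsilon^{2^{1-S}}.$$

Table 1 lists some consequences. For $S\ge2$ the transition is a jump, from no disputed columns to $n^{1-2^{1-S}+o(1)}$ of them.

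| Stages | Critical $\varepsilon$ | Critical change in one entry of $y$ | $d_S$ after a unit change in one entry |
|---|---|---|---|
| $1$ | $n^{-1}$ | $n^{-1/2}$ | $n^{1/2}$ |
| $2$ | $n^{-1}$ | $n^{-1/2}$ | $n^{3/4}$ |
| $10$ | $n^{-1}$ | $n^{-1/2}$ | $n^{1023/1024}$ |
| $n^a$, $0<a<1$ | $n^{-1-a/2}$ | $n^{-(1+a)/2}$ | $n$ |
| $\mu n$ (OMP) | $n^{-3/2}$ | $n^{-1}$ | $n$ |

Table 1: Consequences of Theorems 1 and 2, up to factors $n^{o(1)}$.

### 3.2 A Heuristic Calculation

The following explains the formulas but plays no part in the proofs. In one stage, scores move by about $\beta$, and $b$ of them cross the threshold. So there are about $b/\beta$ scores per unit length near the threshold. Over $S$ stages, about $\varepsilon Sb/\beta\approx\varepsilon n\sqrt S$ decisions are made by a margin below $\varepsilon$.

For the amplification, suppose $S$ is bounded. An angle $\theta$ between the two residuals puts about $n\theta$ columns in dispute. These columns are nearly orthogonal, so fitting them in only one run produces an angle $\sqrt\theta$.

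## 4 The Geometry of a Run

### 4.1 The Polytope of Unselected Columns

Let $\gamma$ be standard Gaussian measure on $\mathbf R^n$. Define
$$K_s=\{g:|z_\tau(g)|<t_\tau\text{ for all }\tau<s\},\qquad m_s=\gamma(K_s\setminus K_{s+1}).$$
The set $K_s$ is convex and symmetric, and $j\notin I_s$ exactly when $g_j\in K_s$. Whenever we compute a $\gamma$-measure, the directions and thresholds of both runs are held fixed.

For $s<i$ we have $\langle r_s,r_i\rangle=|r_i|^2$. Hence $(z_s)$ is a Gaussian Markov chain under $\gamma$. Given $z_0,\dots,z_s$, the score $z_i$ has law $N(\kappa z_s,1-\kappa^2)$, where $\kappa=\langle u_s,u_i\rangle=|r_i|/|r_s|$. This is the time-reversed martingale of [8, Section 7].

Call $g$ *tame* if $|\langle g,u-v\rangle|\le C\sqrt\ell\,|u-v|$ for all directions $u,v$ of the two runs. For suitable $C$, the other points have measure at most $n^{-20}$.

We use two published results.

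- **Prékopa's theorem** [13]. Marginals of log-concave functions are log-concave.
- **Nazarov's inequality** [6]. If $Z_1,\dots,Z_p$ are jointly Gaussian, centered and of unit variance, then for all real $a_i$ and $w>0$,
$$P\{Z_i\le a_i+w\ \forall i\}-P\{Z_i\le a_i\ \forall i\}\le w(\sqrt{2\log p}+2).$$

We also use two elementary inequalities. Comparing densities on $\{|\langle g,e\rangle|\le1\}$ gives
$$\gamma(X+e)\ge\gamma(X)/3-n^{-20}\qquad(|e|\le1/\ell).\tag{4.1}$$
For standard normal $Z$ and any real $x$,
$$P\{x-w\le Z<x\}\le Cw\sqrt\ell\,P\{Z\ge x\}+n^{-30}\qquad(0\le w\le\ell^{-1/2}).\tag{4.2}$$
This follows from Mills' ratio for $0\le x\le10\sqrt\ell$, and is immediate otherwise.

### 4.2 Regular Realizations

The next two lemmas are proved in Appendix A. By the *record* of a run up to a given time, we mean $y$ together with the indices and columns selected at each earlier stage.

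**Lemma 4.1** *Fix $j,s,i$ and $x>0$. If a set $R\subset\mathbf R^n$ is determined by the records of the two runs up to times $s$ and $i$, then*
$$P\{j\notin I_s\cup I'_i,\ g_j\in R,\ \gamma(R)\le x\}\le\min(C\sqrt x,\ \Lambda^Cx)+n^{-10}.$$
*For the bound $C\sqrt x$, the term $n^{-10}$ can be replaced by $e^{-cn}$.*

**Lemma 4.2** *There is $C_1\ge1$ such that, with probability tending to one, both runs have the following properties.*

**(R1)** *$\|\Phi\|\le C$ and $|y|,|y'|\le C\sqrt n$. For every index set $U$ with $|U|\le(1-\alpha)n$, we have $\sigma_{\min}(\Phi_U)\ge c$, both $y$ and $y'$ are at distance at least $c\sqrt n$ from $\operatorname{span}\Phi_U$, and $\zeta$ is at distance at least $c|\zeta|$ from $\operatorname{span}(y,\Phi_U)$.*

**(R2)** *If $u,v$ are directions, from either run, at which $j$ is still unselected, then $|\langle g_j,u\rangle|\le C\sqrt\ell$ and $|\langle g_j,u-v\rangle|\le C\sqrt\ell\,|u-v|$.*

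**(R3)** *At any time, an interval of length $w$ contains the scores of at most $C(nw+\ell)$ unselected columns.*

**(R4)** *$\gamma(K_S)\ge c$, and $(S\ell)^{-4}\le m_s\le C\ell\beta^2$ for all $s<S$. Any $D\ge\ell^2$ consecutive $m_s$ have sum at least $D\beta^2/\Lambda^{C_1}$.*

**Lemma 4.3** *Under (R1)–(R4), all thresholds exceed a constant $t_*>0$, and*
$$c(i-s)\beta^2\le1-\langle u_s,u_i\rangle^2\le|u_s-u_i|^2\le C\ell(i-s)\beta^2\qquad(s<i),\tag{4.3}$$
$$|u_s-u'_s|+|r_s-r'_s|/\sqrt n\le C\big(\varepsilon+\sqrt{\ell d_s/n}\big),\tag{4.4}$$
$$\gamma\{g\in K_{s+1}:|z_s|\ge t_s-\theta\}\le C\ell^{3/2}\beta\theta+n^{-20}\qquad(\theta\le\beta/\ell).\tag{4.5}$$
*If the selected sets belonging to two directions $u,v$ differ in $d\ge C\ell$ columns, then*
$$\sin\angle(u,v)\ge c(d/n)^{3/2}.\tag{4.6}$$

**Proof.** At least $\alpha n$ unselected scores lie in $[-t_s,t_s]$, so (R3) gives $t_s\ge t_*$. If $J$ is admitted at stage $s$, then $|r_s-r_{s+1}|\ge|\Phi_J^Tr_s|/\|\Phi\|\ge c\sqrt b$. These increments are orthogonal, which gives the lower bound in (4.3).

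Let $U\supset I_s$ be as in (R1), and let $P_U$ project on its columns. Then
$$|r_s-(y-P_Uy)|=|P_Ur_s|\le C|\Phi_U^Tr_s|\le C\sqrt{\ell\,|U\setminus I_s|}.$$
Taking $U=I_i$ completes (4.3). Taking $U=I_s\cup I'_s$ in both runs gives (4.4).

Given earlier scores, $z_s$ has standard deviation at least $c\beta$. So (4.2) bounds the left side of (4.5) by $C(\theta/\beta)\sqrt\ell\,m_s+n^{-20}$, and (R4) applies.

For (4.6), we may suppose that $d/2$ columns are selected at $u$ and unselected at $v$. They are orthogonal to $u$. By (R3), half of them have $|\langle g_j,v\rangle|\ge cd/n$. Now use $\|\Phi\|\le C$. □

### 4.3 From Volume to Columns

Let $\mathcal J_p$ be the $\sigma$-field generated by the non-null columns and the records of both runs up to time $p$. The next lemma is proved in Appendix B.

**Lemma 4.4** *Fix $s,i\ge p$. Let $B\subset K'_i$ be determined by $\mathcal J_p$ and the record of the second run up to time $i$. Let $Y$ count the null $g_j$ in $R=(B\cap K_p)\setminus K_s$. For $0<\lambda\le\infty$,*
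$$E\big[\exp\{-\lambda Y+(1-e^{-\lambda})\alpha n\,\gamma(R)\}\ \big|\ \mathcal J_p\big]\le1,$$
*where $e^{-\lambda Y}$ means $1_{\{Y=0\}}$ if $\lambda=\infty$. The runs may be exchanged.*

Put $\eta=(S\ell)^{-8}$. Take $p=0$ and $\lambda=1$, and apply Markov's inequality and a union bound. With probability tending to one we obtain:

**(R5)** *For all $s$, all $\tau\le i$ and all $a\in\{0,\eta,t_*/2\}$, the set $R=\{g\in K'_i\setminus K_s:|z'_\tau|\ge a\}$ contains at least $cn\gamma(R)$ of the $g_j$, provided $\gamma(R)\ge\ell^2/n$. The same holds with the runs exchanged.*

From now on we work on the event (R1)–(R5).

## 5 Upper Bounds

**Proof of Theorem 1.** Suppose $I_s=I'_s$ but $I_{s+1}\ne I'_{s+1}$. By (4.4) and (R2), the scores of the two runs at time $s$ differ by at most $w=C\varepsilon\sqrt\ell$, and hence so do the thresholds. Some $j\notin I_{s+1}$ therefore has $|z_s(g_j)|\ge t_s-2w$. By (4.5) and Lemma 4.1, the probability that this occurs for any $j,s$ is at most
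$$NS\Lambda^{C'}\beta\varepsilon+o(1),$$
with $C'$ a fixed constant. Since $NS\beta\asymp n\sqrt S$, the theorem follows. □

**Lemma 5.1** *If $\varepsilon\ge1/n$, then $d_s\le C\ell^2n\,\varepsilon^{2^{1-s}}$ for $1\le s\le S$.*

**Proof.** On columns unselected by both runs, the scores at time $s$ differ by at most $w=C\sqrt\ell\,(\varepsilon+\sqrt{\ell d_s/n})$. Suppose by symmetry that $t_s\ge t'_s$. A member of $I_{s+1}\setminus I'_{s+1}$ either lies in $I_s\setminus I'_s$ or has $t_s\le|z_s(g_j)|\le t_s+w$. The two selected sets have equal size, so (R3) gives $d_{s+1}\le d_s+C(nw+\ell)$. Thus
$$d_{s+1}/n\le C\ell\big(\varepsilon+\sqrt{d_s/n}\big),\qquad d_0=0.$$
By induction, $d_s/n\le(2C\ell)^2\varepsilon^{2^{1-s}}$. □

## 6 Few Stages

Write $Q=S\ell$ and $\theta_s=\sin\angle(u_s,u'_s)$. By (R1), $\theta_0\ge c\varepsilon$.

**Lemma 6.1** *If $n\theta_s\ge Q^{16}$, then $d_{s+1}\ge n\theta_sQ^{-14}$ and $\theta_{s+1}\ge\sqrt{\theta_s}\,Q^{-16}$.*

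**Proof.** The hypothesis forces $Q\le n^{1/16}$, so $b\gg\ell$. Under $\gamma$ restricted to $K'_s$, the density of $z'_s$ is even and log-concave. Its integral beyond $t'_s$ is at least $Q^{-4}/2$, and its integral beyond $4\sqrt\ell$ is at most $n^{-8}$. So it is at least $Q^{-5}$ on $[0,t'_s]$. Consequently
$$E=\{g\in K'_{s+1}:z'_s\ge t'_s-\eta\theta_s\}\quad\text{has}\quad\gamma(E)\ge\eta\theta_sQ^{-5}.$$

Delete from $E$ the points at which $\big||z_\tau|-t_\tau\big|\le\eta$ for some $\tau<s$, or $|z_{s+1}|\le2\eta$, or $|z'_{s+1}|\le2\eta$. Each direction involved has a selected set differing from $I'_s$ in at least $b$ columns. By (4.6), the joint density of its score and $z'_s$ is at most $CS^{3/2}$. The deleted measure is therefore at most $CS^{5/2}\eta^2\theta_s\le\gamma(E)/2$.

Let $e$ be the unit vector along the component of $u'_s$ orthogonal to $u_s$, so that $\langle e,u'_s\rangle=\theta_s$. For each remaining $g$, one of the following holds:

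- $g\in K'_{s+1}\setminus K_{s+1}$ and $|z'_{s+1}(g)|\ge\eta$;
- $g+\eta e\in K_{s+1}\setminus K'_{s+1}$ and $|z_{s+1}(g+\eta e)|\ge\eta$.

By (4.1), one of these two regions has measure at least $c\theta_sQ^{-13}$. By (R5), it contains $M\ge n\theta_sQ^{-14}$ columns. At time $s+1$ these have score zero in one run and absolute score at least $\eta$ in the other. Hence $\theta_{s+1}\ge c\eta\sqrt{M/n}$. □

**Proof of Theorem 3.** Induction gives
$$\theta_s\ge(c\varepsilon)^{2^{-s}}Q^{-32},\tag{6.1}$$
and $n\varepsilon\ge Q^{50}$ keeps the hypothesis of Lemma 6.1 in force. Applying that lemma at $s=S-1$ gives the lower bound. The upper bound is Lemma 5.1. □

## 7 Many Stages

The argument above loses powers of $S$, and it needs $\varepsilon\gg1/n$. We now remove both restrictions.

### 7.1 The Boundary Layer

We need a lower bound for the volume near the most recent faces of the polytope. It must hold down to very short time intervals.

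**Lemma 7.1** *There is a constant $A\ge C_1$ with the following property, in either run. Let $p\ge S/2$, $\ell^2\le D\le S-p$ and $0<\theta\le\beta\sqrt D$. Let $\mathcal C\subset K_p$ be convex and symmetric, with $\gamma(K_p\setminus\mathcal C)\le D\beta^2/(2\Lambda^{C_1})$. Then*
$$\gamma\{g\in\mathcal C\cap K_{p+D}:\ z_s\ge t_s-\theta\text{ for some }p\le s<p+D\}\ \ge\ \theta\beta\sqrt D/\Lambda^A.$$

The proof is in Appendix C. Set
$$L=\lceil\Lambda^{2A+12}\rceil,\qquad D_0=\lceil L^2\Lambda^{2A+2}\rceil .$$

**Proposition 7.2** *If $S\ge\Lambda^6D_0$ and $\Lambda^4D_0\beta/n\le\varepsilon\le1/\Lambda$, then $d_S\ge n/\Lambda^{2A+15}$ with probability tending to one.*

The proof occupies Sections 7.2–7.4 and concerns the end of the run. Put
$$s_1=S-\lfloor S/\Lambda\rfloor,\qquad S_2=\lfloor S/\Lambda^2\rfloor,\qquad s_2=S-2S_2 .$$

### 7.2 A First Lasting Disagreement

**Lemma 7.3** *With probability tending to one, $I_s\ne I'_s$ at $L$ consecutive times in $[s_2,s_2+S_2]$.*

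**Proof.** Let $\mathcal E$ be the event that (R1)–(R5) hold but the conclusion fails. Place $T\ge S_2/(2D_0)$ successive intervals of length $D_0$ in $[s_2+L,s_2+S_2]$. Write one of them as $[p,q+2L]$, and define
$$R_a=(K'_{q+2L}\cap K_p)\setminus K_{q+L},\qquad R_b=(K_{q+L}\cap K'_p)\setminus K'_q.$$
A column in either region is disputed at $L$ consecutive times. So on $\mathcal E$ neither region contains a column.

Put $\theta=\Lambda^3D_0\beta/n$. We claim that on $\mathcal E$,
$$\max\{\gamma(R_a),\gamma(R_b)\}\ge x:=c\theta\beta.\tag{7.1}$$

Consider the unit vector along the component of $\zeta$ orthogonal to $y$ and to all columns in $I_S\cup I'_S$. It is orthogonal to every $u_s$. By (R1), its inner product with every $u'_s$ lies in $[c\varepsilon,C\varepsilon]$. A multiple $e$ of it therefore satisfies
$$|e|\le1/\ell,\qquad\langle e,u_s\rangle=0,\qquad\theta\le\langle e,u'_s\rangle\le C\theta\quad\text{for all }s.$$

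Let $\mathcal C=K_p\cap\{|z'_s|<t'_s-C\theta\text{ for all }s<p\}$. On $\mathcal E$ the runs agree at some time in $[p-L,p]$, so $d_p\le2Lb$. By (R5) and Nazarov's inequality,
$$\gamma(K'_p\setminus\mathcal C)\le CL\beta^2+C\theta\sqrt\ell\le C'L\beta^2.$$
So Lemma 7.1 applies to the second run with $D=D_0$, and gives a set of measure at least $\theta\beta L\Lambda$. By (4.5), the last $2L$ faces account for less than half of it. Hence
$$E=\{g\in\mathcal C\cap K'_{q+2L}:z'_s\ge t'_s-\theta\text{ for some }p\le s<q\}$$
has measure at least $\theta\beta$. Now $E\setminus K_{q+L}\subset R_a$ and $(E\cap K_{q+L})+e\subset R_b$. Inequality (4.1) gives (7.1).

Let $\mathcal N_v$ be the event that the regions of the first $v$ intervals contain no null column. If the $v$-th interval starts at $p$, then $\mathcal N_{v-1}\in\mathcal J_p$. For either of its regions $R$, Lemma 4.4 with $\lambda=\infty$ gives
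$$\alpha nx\,P\{Y=0,\ \gamma(R)\ge x\mid\mathcal J_p\}\le P\{Y>0\mid\mathcal J_p\}.$$
Integrate over $\mathcal N_{v-1}$ and use (7.1) to get $\alpha nx\,P(\mathcal E)\le2P(\mathcal N_{v-1}\setminus\mathcal N_v)$. Summing over $v$,
$$P(\mathcal E)\le\frac{2}{\alpha nxT}\le\frac C\Lambda.\qquad\square$$

### 7.3 Disagreement Reproduces Itself

In proving Proposition 7.2 we may assume $d_S\le n/\Lambda^2$. Call a direction of either run *late* if its time is at least $s_1$. By (4.3) and (4.4), late directions lie within $C\sqrt{\ell/\Lambda}$ of $u_S$. Those with time at least $s_2$ lie within $C\sqrt\ell/\Lambda$ of $u_S$.

Let $v_*$ be the unit vector along the component of $u_S$ orthogonal to $u_0,\dots,u_{s_1}$. By (4.3), $\langle v_*,u_S\rangle\ge c\Lambda^{-1/2}$. Therefore
$$\langle v_*,u'_i\rangle\ge1/\Lambda\qquad(i\ge s_2).\tag{7.2}$$

Call a column *hot* in a run if its absolute score there at time $s_1$ is at least $t_*/2$. By (R2), its score keeps its sign, with magnitude at least $t_*/4$, from time $s_1$ until it is selected. For $s\in[s_1,S]$ and $q\ge s_2$, put
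$$\mathcal A_q(s)=\{j\in I_s\setminus I'_q:\ j\text{ is hot in the second run}\},$$
$$\mathcal B_q(s)=\{j\in I'_q\setminus I_s:\ j\text{ is hot in the first run}\}.$$

Let $M\ge1$ be an integer and $H=\lceil M/(2b)\rceil$. Call a time $q\ge s_2$ *$M$-separated* if there is a vector $h$ such that:

1. $|h|\le\ell\sqrt{nM}$, and $|\langle h,u\rangle|\le\ell M$ for every direction $u$ of either run;
2. $\langle h,u_s\rangle\le0$ for all $s\ge s_1$;
3. $\langle h,u'_i\rangle\ge M/\Lambda^3$ for all $i\le S$ with $q\le i<q+H$.

Moving along $h$ thus raises certain scores of the second run without raising any late score of the first. A difference in the order of selection supplies such a vector.

**Lemma 7.4** *If $\max(|\mathcal A_q(s)|,|\mathcal B_q(s)|)\ge M$ for every $s\in[s_1,S]$, then $q$ is $M$-separated.*

**Proof.** Let $s$ be the first time in $[s_1,S]$ with $|\mathcal A_q(s)|\ge M$, and suppose for now that it exists and exceeds $s_1$. Choose $M$-element sets $\mathcal A\subset\mathcal A_q(s)$ and $\mathcal B\subset\mathcal B_q(s-1)$. Put
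$$h=\ell^{-1}\sum_{j\in\mathcal A}\pm g_j-\sum_{j\in\mathcal B}\pm g_j,$$
with signs making $z'_{s_1}$ positive on $\mathcal A$ and $z_{s_1}$ positive on $\mathcal B$. Property 1 follows from (R1) and (R2).

At late times before $s$, the first run has selected nothing in $\mathcal B$. So the score of $h$ is at most $CM/\sqrt\ell-Mt_*/4<0$. From time $s$ on, $\mathcal A$ contributes zero and $\mathcal B$ contributes at most zero. This proves property 2.

In the second run, $\mathcal B$ contributes zero from time $q$ on. By time $q+H-1$, at most $(H-1)b<M/2$ members of $\mathcal A$ have been selected. So the score of $h$ is at least $Mt_*/(8\ell)$, proving property 3.

If $s=s_1$, omit the sum over $\mathcal B$. If $s$ does not exist, take $\mathcal B\subset\mathcal B_q(S)$ and replace the sum over $\mathcal A$ by $Mu_S$. The same checks apply. □

Conversely, separation creates disputed columns.

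**Lemma 7.5** *Let $s_2\le p<q\le S$ with $D=q-p\ge L$, and put $V=Db/\Lambda^{2A}$. Suppose every time in $[p,q)$ is $M$-separated, where $M\le V$. Then for every $s\in[s_1,S]$,*
$$\max(|\mathcal A_q(s)|,|\mathcal B_q(s)|)\ge\sqrt{VM}/\Lambda^6.$$

**Proof.** Put
$$W=\sqrt{V/n},\qquad\bar\theta=\Lambda^{-2}\sqrt{M/n}\le W/\Lambda^2,\qquad\theta=\bar\theta/(\ell\Lambda^3).$$
Cut $[p,q)$ into blocks of $H$ times, the last possibly shorter. For block $v$, take the vector $h$ belonging to its first time and put $e_v=\bar\theta h/(\ell M)$. Then $|e_v|\le\Lambda^{-2}$. Adding $e_v$ changes no score by more than $\bar\theta$, raises no late score of the first run, and raises each $z'_i$ in block $v$ by at least $\theta$.

Let $G_v(g)$ be the maximum of $z'_i(g)-t'_i$ over block $v$. By Lemma 7.1,
$$E=\{g\in K'_q:\max_vG_v\ge-\theta\}\quad\text{has}\quad\gamma(E)\ge W\theta.$$
We delete three subsets of $E$.

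*(i) Points that are not tame.* On the rest of $E$, all late scores of both runs are at least $3t_*/4$.

*(ii) Points of $K_{s_1}$ with $|z_\tau|\ge t_\tau-\bar\theta$ for some $\tau<s_1$.* This condition has measure at most $C\bar\theta\sqrt\ell$ by Nazarov's inequality, and it does not involve $\langle g,v_*\rangle$. Given the component of $g$ orthogonal to $v_*$, membership in $E$ confines $\langle g,v_*\rangle$ to an interval of length $\theta\Lambda$, by (7.2). So we delete at most $C\bar\theta\sqrt\ell\,\theta\Lambda=o(W\theta)$.

*(iii) Points with $G_v\ge-\bar\theta$ for more than $\ell^2$ blocks.* Let $\mathcal H_v$ be generated by the scores $z'_i$ up to the end of block $v-2$, and let it be trivial for the first two blocks. Let $Z$ be the standardized innovation, given $\mathcal H_v$, of the first score in block $v$. By the Markov property, (R1) and (4.3), each score in that block equals $c_iZ$ plus a term independent of $Z$, with $c_i\ge c\beta\sqrt H\ge c'\sqrt{M/n}$.

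Given the coordinates orthogonal to $Z$, the event $\{G_v\ge0\}$ has the form $\{Z\ge x\}$. The event $\{-\bar\theta\le G_v<0\}$ is then contained in $\{x-C\Lambda^{-2}\le Z<x\}$. By (4.2),
$$\gamma\{-\bar\theta\le G_v<0\mid\mathcal H_v\}\le\gamma\{G_v\ge0\mid\mathcal H_v\}+n^{-30}.$$
Assign block $v$ the factor $0$ if $G_v\ge0$, the factor $2$ if $-\bar\theta\le G_v<0$, and the factor $1$ otherwise. Each factor has conditional mean at most $1+n^{-30}$. So the product over the blocks of either parity has mean at most $2$. No factor vanishes on $E$, and Markov's inequality bounds the deleted measure by $4\cdot2^{-\ell^2/2}$.

Since $W\theta\ge1/n$, the remaining set $E_1$ has measure at least $W\theta/2$. For $g\in E_1$, put $\Psi(g)=g+e_v$, where $v$ is the first block with $G_v(g)\ge-\theta$. Then $\Psi(g)\notin K'_q$, and its late scores are at least $t_*/2$. By (i), (ii) and property 2, $g\in K_s$ implies $\Psi(g)\in K_s$.

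The map $\Psi$ is at most $\ell^2$-to-one. Indeed, distinct preimages of a point use distinct blocks $v$, and $G_v\ge0$ at that point for each of them. Any one preimage then has $G_v\ge-\bar\theta$ for all these blocks, and (iii) applies.

Now $E_1\setminus K_s\subset K'_q\setminus K_s$ and $\Psi(E_1\cap K_s)\subset K_s\setminus K'_q$. By (4.1), applied block by block, one of these two subsets has measure at least
$$\frac{cW\theta}{\ell^2}=\frac{c\sqrt{VM}}{n\ell^3\Lambda^5}.$$
This exceeds $\ell^2/n$ because $V\ge\Lambda^{12}$. Apply (R5) with $\tau=s_1$ and $a=t_*/2$. □

### 7.4 Completing the Argument

**Proof of Proposition 7.2.** We first find $L$ consecutive $1$-separated times in $[s_2,s_2+S_2]$, exchanging the runs if necessary. Section 7.3 is valid under this exchange.

*Case 1: every column disputed at a time in $[s_2,S]$ is hot in the run that has not selected it.* If $I_q\ne I'_q$, both set differences are nonempty. Then $\mathcal A_q(s)\neq\emptyset$ for $s\ge q$, and $\mathcal B_q(s)\ne\emptyset$ for $s\le q$. Lemmas 7.3 and 7.4 give the required times.

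*Case 2: some $j\in I_q\setminus I'_q$, with $q\ge s_2$, is not hot in the second run.* By (R2) and the closeness of late directions, neither run selects $j$ at a stage $s\ge s_1$. Thus $j\in I_{s_1}\setminus I'_S$.

Mark $\lceil\ell^2\rceil$ equally spaced times across $[s_2,s_2+S_2/2]$. Under $\gamma$, each marked score has standard deviation at least $c/(\ell\Lambda)$ given the earlier ones. So the set on which all marked scores have magnitude below $\Lambda^{-2}$ has measure at most $2^{-\ell^2}$. By Lemma 4.1, with probability tending to one it contains no column outside $I'_S$. The same holds for the first run.

Hence $|z'_i(g_j)|\ge\Lambda^{-2}$ at some marked time. Over the next $L$ stages this score changes by at most $C\ell\beta\sqrt L\le\Lambda^{-2}/2$. The vector $h=\pm g_j$ shows that these times are $1$-separated.

In either case, apply Lemmas 7.5 and 7.4 repeatedly with $D=L$ and $M=1$. Every later time is $1$-separated.

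Now take $D=\lfloor S_2/\ell\rfloor$, so that $V\ge cn/(\ell\Lambda^{2A+2})$. Define $M_0=1$ and $M_{v+1}=\lceil\sqrt{VM_v}/\Lambda^6\rceil$, noting that $M_v\le V$. By the same lemmas, all times from $s_2+S_2+vD$ on are $M_v$-separated. For $v=\lfloor\ell\rfloor$, the last application of Lemma 7.5, with $q=s=S$, gives
$$d_S\ge M_v\ge(V/\Lambda^{12})^{1-2^{-v}}\ge n/\Lambda^{2A+15}.\qquad\square$$

**Proof of Theorem 2.** Take $C$ large. The lower bound on $d_S$ follows from Theorem 3 if $S<\Lambda^6D_0$, and from Proposition 7.2 otherwise. The upper bound is Lemma 5.1 if $\varepsilon\ge1/n$. If $\varepsilon<1/n$, then $S\ge\Lambda^{2C}$, so $\varepsilon^{2^{1-S}}\to1$ and the upper bound is trivial.

By (R1), $|\hat x-\hat x'|\asymp|r'_S-r_S-\zeta|$. Its upper bound follows from (4.4). Also $|\hat x-\hat x'|\ge\sqrt n\,(c\theta_S-C'\varepsilon)$. In the first regime (6.1), and in the second (4.6), give $\theta_S^2\ge\varepsilon^{2^{1-S}}\Lambda^{-C'}$, with $C'$ independent of $C$. This dominates $\varepsilon^2$, because $\varepsilon\le\Lambda^{-C}$. □

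## 8 Variations

False alarm control, as proposed in [8], uses thresholds fixed in advance. The square-root law holds for that rule too, under a smaller false alarm budget.

**Corollary 8.1** *In the suite of Section 2.1, fix $S$ and constant thresholds $t_s>0$, common to both runs. Put $p_s=P\{|N(0,1)|\ge t_s\}$, and suppose $\rho+(1/\delta-\rho)\sum_sp_s<1/2$. There is $C$, now depending also on $S$ and the thresholds, such that for $\ell^C/n\le\varepsilon\le1/\Lambda$, with probability tending to one,*
$$\ell^{-C}\le d_S\big/\big(n\varepsilon^{2^{1-S}}\big)\le\ell^C.$$

**Proof.** The deletion argument of Appendix A applies to this rule, with a run stopped if its residual vanishes. It shows that $q$ given null columns are all selected at stage $s$ with probability at most $p_s^q$. By the factorial moment bound with $q=\lceil\sqrt n\rceil$, that stage selects at most $(1+o(1))(N-k)p_s$ nulls, with probability tending to one. So Remark 3 of Section 2.2 holds. On this event, the proofs of (R1)–(R3), (R5) and $\gamma(K_S)\ge c$ are unchanged.

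Suppose $z_s$ has conditional variance at least $c$, as it does for $s=0$. Then $m_s\ge c'$, and the surviving nulls are selected independently with probability at least $c'$. So the stage selects at least $c''n$ columns. As in (4.3), the next conditional variance is bounded below. By induction these bounds hold at every stage.

Lemma 5.1 applies, with the two set differences bounded separately. It gives $d_s=o(n)$. Hence sets selected at different times, in either run, differ in at least $cn$ columns. These are the inputs to Lemma 6.1, and the proof of Theorem 3 now applies. □

## 9 Related Work

### 9.1 Instability in Statistical Modelling

Breiman [3] argued, by simple analytic cases and by simulation, that subset selection is unstable under small changes in the data. Chakraborty, Luo and Barber [5] study trade-offs between stability and accuracy, including the jumps of a single hard-thresholding step. Ma and Sun [12] study the stabilization of forward selection by feature bagging.

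Ding, Chen and Gu [7] prove that OMP tolerates perturbations under restricted isometry and signal strength conditions which make it select the true support. For the elastic net in proportional dimensions, Auddy et al. [1] prove that deleting one observation changes a sublinear number of active variables. We know of no published determination of the critical perturbation size for OMP or StOMP, or of its dependence on the number of stages.

### 9.2 Noise Sensitivity

Q1 is a quantitative noise sensitivity question in the sense initiated by Benjamini, Kalai and Schramm [2]. The closest result is that of Jonasson, Steif and Zetterqvist [10] on networks with sign activations. There too a layer takes the square root of a small fraction of disagreements, and deep networks are sensitive once $n\varepsilon\to\infty$.

Their layers have independent weights, so the number of disagreements is a Markov chain. StOMP reuses one matrix, and its disagreements can heal. Section 7 deals with those two features.

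### 9.3 Mathematical Analysis

The covariance structure of the scores and the conditioned Gaussian viewpoint come from [8]. Fletcher and Rangan [9] used the same Brownian structure for OMP. Comparing a run with one on a smaller dictionary goes back at least to Tropp and Gilbert [14]. Lemma 4.4 is a standard stopping-set argument; compare Zuyev [15]. The density bound in Appendix C is in the spirit of nondegeneracy estimates for the obstacle problem [4].

### 9.4 Fine Points

- For $S\to\infty$ we obtain $n^{1-o(1)}$ disputed columns. We do not prove that they form a fixed fraction of $n$.
- The disturbance is chosen independently of the data. Adversarial disturbances and actual rounding errors are not covered.
- The proofs use $\sigma>0$ and Gaussian entries. They do not treat false discovery rate thresholding.
- The results compare two outputs with each other. Both may estimate $x_0$ equally well.

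## 10 Summary

For noisy Gaussian systems in proportional dimensions, with $S$ equal stages satisfying (2.1), the selections of StOMP withstand disturbances of relative size below $1/(n\sqrt S)$. A larger, but still small, disturbance $\varepsilon$ changes $n\varepsilon^{2^{1-S}}$ of them. Both formulas are accurate up to factors $n^{o(1)}$, from a single thresholding step to OMP, whose critical precision is $n^{-3/2}$.

## Appendices

### A: Proofs of Lemmas 4.1 and 4.2

**Deleting columns.** Remove a set $J$ of columns from the dictionary, keeping $y$. Each run is unchanged as long as it has selected nothing in $J$. The reduced runs are functions of $(y,\Phi_{J^c})$. Given these, the rows of the matrix $(g_j)_{j\in J}$ are independent Gaussian vectors with covariance
$$I-\frac{x_Jx_J^T}{|x_J|^2+n\sigma^2}\succeq cI,\tag{A.1}$$
where $x_J$ is the restriction of $x_0$.

For $J=\{j\}$, the conditional law of $g_j$ is $\nu_j=N(\bar g_j,(1-v)I)$, with $0\le v\le C/n$ and $|\bar g_j|\le|x_0(j)\phi_j+\xi|/(\sigma^2\sqrt n)$. Outside an event of probability $e^{-cn}$, all $|\bar g_j|\le C$.

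In that case $\nu_j\le C\,N(\bar g_j,I)$ as measures, and $\int(d\gamma/d\nu_j)^2d\nu_j\le C$. Hölder's inequality, with the exponent optimized in the first case, gives
$$\nu_j(R)\le C\gamma(R)\,e^{C\sqrt{\log(1/\gamma(R))}},\qquad\gamma(R)\le C\nu_j(R)^{1/2}.\tag{A.2}$$
Applying the first inequality to the set built from the reduced runs proves Lemma 4.1.

**(R1).** The norm bounds are standard. There are at most $2^N$ sets $U$; fix one, and let $a>0$ be a small constant.

Take an $a$-net of the unit sphere of $\mathbf R^U$, of size at most $(3/a)^{(1-\alpha)n}$. Each net point $w$ has $P\{|\Phi_Uw|\le Ca\}\le(C'a)^n$. On $\|\Phi\|\le C$, this bounds the probability that $\sigma_{\min}(\Phi_U)\le a$.

Given $\Phi$, the component of $y$ or $y'$ orthogonal to $\Phi_U$ is a shifted Gaussian in at least $\alpha n$ dimensions. Its norm is below $a\sqrt n$ with probability at most $(Ca)^{\alpha n}$. Finally, $\operatorname{span}(y,\Phi_U)$ is a uniformly random subspace of codimension at least $\alpha n-1$. It passes within $a|\zeta|$ of $\zeta\neq0$ with probability at most $(Ca)^{\alpha n-1}$. For small $a$, all three bounds survive the union over $U$.

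**(R2).** Apply Lemma 4.1 to Gaussian tail events, with a union bound over columns and pairs of times.

**(R3).** By deletion and (A.1), the probability that $q$ unselected scores lie in a given interval of length $\ell/n$ at a given time is at most $\binom Nq(C\ell/n)^q$. This is below $n^{-10}$ for $q=\lceil C'\ell\rceil$. Cover $[-C\sqrt\ell,C\sqrt\ell]$ by such intervals and take a union bound.

**(R4).** By deletion, the probability that $\alpha n$ nulls survive while $\gamma(K_S)\le a$ is at most $2^Na^{\alpha n}$. So $\gamma(K_S)\ge c$.

Let $\mathcal F_s$ be generated by the record up to time $s$. Let $R_s(x)=K_s\cap\{|z_s|\ge t\}$, with $t$ chosen to give measure $\min(x,\gamma(K_s))$. Given $\mathcal F_s$, the surviving nulls are iid with law $\gamma(\cdot\mid K_s)$. For $x=C\ell\beta^2<\gamma(K_s)$, Chernoff's bound puts more than $b$ of them in $R_s(x)$, except with probability $n^{-10}$. Hence $m_s\le C\ell\beta^2$.

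If $m_s\le x$, then $R_s(x)$ contains $b$ columns. By Lemma 4.1 and Markov's inequality, this has probability at most $CS(\sqrt x+e^{-cn})$. Taking $x=(S\ell)^{-4}$ and summing over $s$ gives the lower bound on $m_s$.

Finally take $x=\beta^2/\Lambda^{C_1-1}$. Given $\mathcal F_s$ and all other columns, an unselected $g_j$ has law $\nu_j(\cdot\mid K_s)$. With probability tending to one, for all $s$ we have both $\gamma(K_s)\ge c$ and $P\{\max_j|\bar g_j|>C\mid\mathcal F_s\}\le n^{-10}$. When these hold, (A.2) gives
$$P\{m_s\le x\mid\mathcal F_s\}\le(N/b)(\Lambda^Cx+n^{-10})\le1/2$$
for $C_1$ large. By Azuma's inequality and a union bound, every stretch of $D\ge\ell^2$ stages contains at least $D/4$ with $m_s>x$. □

### B: Proof of Lemma 4.4

Condition on $\mathcal J_p$ and on the record of the second run up to time $i$. The only constraint on a null column not yet selected in either record is that it lie in $K_p\cap K'_i$. These columns are therefore iid, with law $\gamma$ conditioned on that set.

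Carry out stages $p,\dots,s-1$ of the first run by lowering a bar continuously from $+\infty$. Reveal a column when the bar meets its absolute score, and end the stage after $b$ selections. At every moment the unrevealed nulls are iid, with law $\gamma$ conditioned on the unswept region. There are at least $\alpha n$ of them.

The number of revealed nulls in $B$ is thus a counting process $Y(\cdot)$ with continuous compensator $\Gamma$, where
$$d\Gamma=\frac{\#\{\text{unrevealed nulls}\}}{\gamma(\text{unswept region})}\;d\gamma(\text{swept part of }B\cap K_p).$$
At the end, $\Gamma\ge\alpha n\gamma(R)$. The process $\exp\{-\lambda Y+(1-e^{-\lambda})\Gamma\}$ is a nonnegative local martingale starting at $1$, hence a supermartingale. Fatou's lemma gives the case $\lambda=\infty$. □

### C: Proof of Lemma 7.1

Let $\varphi$ be the standard normal density. Put $\pi_s(x)=\gamma(K_s\mid z_s=x)$ and $f_s=\varphi\,\pi_s$. By Prékopa's theorem, both functions are even and log-concave, hence nonincreasing on $[0,\infty)$. Define the *edge* $\omega_s\in(0,4\sqrt\ell)$ by $\int_{\omega_s}^\infty f_s=n^{-5}$.

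**Step 1: the density grows at least linearly from the edge.** We claim that
$$f_s(\omega_s-\lambda)\ge\lambda/\Lambda^{C_1+2}\qquad(s\ge S/2,\ \ \ell^4\beta\le\lambda\le\omega_s).\tag{C.1}$$

Consider any $s\ge S/4$ and $\ell^4\beta\le\lambda\le\omega_s$. Put $x=\omega_s-\lambda$, and go back to the time $\tilde s=s-\lfloor\lambda^2/(\ell^4\beta^2)\rfloor$. Then $\ell^2\le s-\tilde s\le CS/\ell^3$. By (4.3), the directions in $[\tilde s,s]$ are within $C\lambda\ell^{-3/2}$ of each other. So the scores of a tame point vary there by at most $\lambda/4$.

The set $K_s$ contains a tame point with $z_s\ge\omega_s$. Hence
$$t_\tau\ge x+3\lambda/4\qquad(\tilde s\le\tau<s).\tag{C.2}$$

Put $\tilde x=x+\lambda/4$. Given $z_s=x$, all scores in $[\tilde s,s]$ have magnitude at most $\tilde x$, except with probability $n^{-20}$. By (C.2), they then violate none of the constraints imposed in $[\tilde s,s)$. The Markov property and monotonicity of $\pi_{\tilde s}$ give $\pi_s(x)\ge\pi_{\tilde s}(\tilde x)-2n^{-20}$. Therefore
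$$f_{\tilde s}(\tilde x)\le f_s(x)+2n^{-20}.\tag{C.3}$$

By (R4), $\gamma(K_{\tilde s}\setminus K_s)\ge c\lambda^2/(\ell^4\Lambda^{C_1})$. By (C.2), the tame points of this set have $|z_{\tilde s}|\ge\tilde x$. So $\tilde\lambda=\omega_{\tilde s}-\tilde x$ is positive, and
$$\tilde\lambda\,f_{\tilde s}(\tilde x)\ge\lambda^2/\Lambda^{C_1+1}.\tag{C.4}$$

Suppose (C.1) fails at some $(s,\lambda_0)$, and iterate $(s,\lambda)\mapsto(\tilde s,\tilde\lambda)$. For $\lceil\ell\rceil$ iterations the time stays above $S/4$, and (C.3) keeps the density below $2\lambda_0/\Lambda^{C_1+2}$. By (C.4), $\lambda$ at least doubles at every iteration. It therefore reaches $2^\ell n^{-1/2}>4\sqrt\ell$, which exceeds every edge. This contradiction proves (C.1).

**Step 2: the thresholds cannot fall quickly.** Put $a=\Lambda^{C_1+3}\beta\sqrt D$. On $[p,p+D]$, the scores of a tame point vary by at most $a/2$. We claim that
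$$t_s\ge\omega_p-a\qquad(p\le s<p+D).\tag{C.5}$$
If not, then $a<\omega_p$, and every tame $g\in K_p$ with $z_p\ge\omega_p-a/2$ lies outside $K_{p+D}$. By (C.1), these points have measure at least
$$(a/4)f_p(\omega_p-a/4)-n^{-20}\ge ca^2/\Lambda^{C_1+2}.$$
This exceeds the bound $C\ell D\beta^2$ from (R4), proving (C.5).

**Step 3: log-concavity.** Define
$$F(\lambda)=\gamma\{g\in\mathcal C:|z_s|<t_s-\lambda\text{ for }p\le s<p+D\}.$$
By Prékopa's theorem, $F$ is log-concave. By (R4), $F(0)\ge c$. By (C.5), every tame $g\in\mathcal C$ with $|z_p|\le\omega_p$ is counted in $F(-2a)$. So $F(-2a)\ge\gamma(\mathcal C)-3n^{-5}$. Then (R4) and the assumption on $\mathcal C$ give
$$\log\frac{F(-2a)}{F(0)}\ge F(-2a)-F(0)\ge\frac{D\beta^2}{3\Lambda^{C_1}}.$$
By concavity,
$$\log\frac{F(0)}{F(\theta)}\ge\frac{\theta}{2a}\cdot\frac{D\beta^2}{3\Lambda^{C_1}}.$$
The right side is at most $1$, so $F(0)-F(\theta)\ge c\,\theta\beta\sqrt D/\Lambda^{2C_1+3}$. By symmetry, at least half of this measure has $z_s\ge t_s-\theta$ for some $s$. Take $A=2C_1+4$. □
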